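# A short proof of sharp adaptation for analytic regression on the interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function, analytic and bounded in an unknown ellipse around $[-1,1]$, is observed with Gaussian noise at the Chebyshev knots and is to be estimated at a point. Artiles Martínez and Levit determined the exact asymptotic risk on non-parametric scales, among estimators that keep the parametric rate on pseudo-parametric scales. We give a short, self-contained proof of their theorem, with the exact constant, for every power loss and every point of the interval. The estimator is obtained by projecting a number successively onto a sequence of confidence intervals. Its analysis consists of one deterministic inequality and one Gaussian integral.

**Keywords:** Adaptive estimation, exact constants, analytic functions, Chebyshev design.

**AMS Subject Classification:** Primary 62G05, 62G20; secondary 62C20.

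## 1 Introduction

This paper concerns point-wise estimation of a regression function that is analytic in a neighborhood of $[-1,1]$ of unknown size. For $\gamma>0$, let $E_\gamma\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ and semi-axes $\cosh\gamma$ and $\sinh\gamma$. The class $\mathcal A(\gamma,M)$ consists of the functions that are real on $[-1,1]$, analytic in $E_\gamma$ and bounded there by $M$. We observe

$$
y_k=f(x_k)+\xi_k,\qquad x_k=\cos\theta_k,\qquad \theta_k=\frac{(2k-1)\pi}{2n},\qquad k=1,\dots,n, \tag{1}
$$

where the $\xi_k$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known.

Artiles Martínez and Levit [2002], cited below as [AL], treated unknown $(\gamma,M)$ in the framework of Lepski and Levit [1998]. Their main result consists of their Theorems 5 and 6 and Corollary 3. Suppose an estimator must keep the rate $n^{-1/2}$ on very smooth classes. On the non-parametric classes, its best possible error in $L^p$ is then asymptotically $\sqrt{p\log N}$ times the standard deviation of the projection estimator of optimal order $N$. We prove these statements as Theorems 1 and 2 and Corollary 1. The results of [AL] for known $(\gamma,M)$ are neither used nor reproved.

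The upper bound in [AL] uses the selection rule of Lepski [1990], which compares all pairs of projection estimators. The proof needs the bias and variance of every pairwise difference. It splits the risk according to the selected index, splits one part again by auxiliary events, and sums the probabilities of wrong selections. The discretization error is controlled by derivative bounds and a quadrature formula, which require a regularity condition on the scales.

Here no index is selected. We run through confidence intervals for $f(x)$ in order of increasing variance, and each time move the current estimate to the nearest point of the next interval. Such a move cannot raise the error above the distance by which that interval misses $f(x)$. This observation replaces the whole analysis of the selection rule and loses no constant factor. The classical aliasing identity (cf. Trefethen [2013], Ch. 4) replaces the quadrature estimates. Theorem 5 of [AL] asserts that a suitable estimator exists, and we prove it with this different estimator.

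The closest earlier construction is the intersection of confidence intervals of Goldenshluger and Nemirovski [1997]; see also Katkovnik [1999] and Remark 2. Related ideas appear in the variant of Lepski's rule of Juditsky [1997] and in the recursive aggregation of Belomestny and Spokoiny [2007]. Path-wise bounds in terms of the excess of the noise over a threshold are familiar from Goldenshluger and Lepski [2014]. Their bounds, like the general ones of Cai and Low [2005] and Spokoiny and Vial [2009], lose constant factors. Our grid of orders is of the kind used in [AL].

The lower bound is the usual two-point argument (cf. Lepski [1990], Brown and Low [1996], Tsybakov [1998]), applied to a kernel polynomial as in [AL]. Markov's inequality takes the place of their auxiliary minimization problem.

Section 2 collects the facts on Chebyshev polynomials. Section 3 gives the bias and variance of the projection estimators. Section 4 states and proves the adaptive results.

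## 2 The building blocks

Throughout, $p>0$ and $x\in[-1,1]$ are fixed, and $\eta$ denotes a standard normal variable.

### 2.1 The class $\mathcal A(\gamma,M)$

The map $z=(\omega+\omega^{-1})/2$ takes the annulus $e^{-\gamma}<|\omega|<e^\gamma$ onto $E_\gamma$. The Chebyshev polynomials are given by $T_s(z)=(\omega^s+\omega^{-s})/2$. Hence $T_s(\cos\theta)=\cos s\theta$, and

$$
|T_s(z)|\le e^{\gamma s},\qquad z\in E_\gamma. \tag{2}
$$

For $f\in\mathcal A(\gamma,M)$, the function $f((\omega+\omega^{-1})/2)$ is analytic and bounded by $M$ in the annulus, and is invariant under $\omega\mapsto\omega^{-1}$. Cauchy's estimates for its Laurent coefficients give

$$
f=\sum_{s=0}^\infty c_sT_s,\qquad |c_s|\le 2Me^{-\gamma s}. \tag{3}
$$

### 2.2 Chebyshev polynomials

Put $t_0=1$ and $t_r=\sqrt2\,T_r$ for $r\ge1$. Define

$$
(g\,|\,h)=\frac1n\sum_{k=1}^n g(x_k)h(x_k),\qquad K_m(x,z)=\sum_{r=0}^{m-1}t_r(x)t_r(z),\qquad V_m=K_m(x,x).
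$$

In the notation of [AL], $V_m=m\beta_m^2(x)$.

**Lemma 1**

(a) *The polynomials $t_0,\dots,t_{n-1}$ are orthonormal for $(\cdot\,|\,\cdot)$.*

(b) *For all integers $l,m\ge1$,*

$$
\frac m2\le V_m\le 2m,\qquad \Big|\frac{V_l}{V_m}-1\Big|\le4\,\Big|\frac lm-1\Big|.
$$

**Proof.** (a) For $0<s<2n$ we have $\sum_k\cos s\theta_k=\sin(s\pi)/(2\sin\frac{s\pi}{2n})=0$. Now use $2T_rT_s=T_{r+s}+T_{|r-s|}$.

(b) With $x=\cos\theta$ we have $V_m=\sum_{|r|<m}\cos^2r\theta$. Each difference $r-s$ occurs at most $m$ times in the next sum, so

$$
mV_m\ge\sum_{r,s=0}^{m-1}\cos^2\big((r-s)\theta\big)=\frac{m^2}2+\frac12\Big|\sum_{r=0}^{m-1}e^{2\mathrm ir\theta}\Big|^2\ge\frac{m^2}2 .
$$

Since $t_r^2(x)\le2$, we also have $V_m\le2m$ and $|V_l-V_m|\le2|l-m|$. The claims follow. □

## 3 Regression in $\mathcal A(\gamma,M)$

In model (1), the projection estimator of order $m$, $1\le m\le n$, is

$$
\hat f_{n,m}(x)=\sum_{r=0}^{m-1}\Big(\frac1n\sum_{k=1}^ny_kt_r(x_k)\Big)t_r(x).
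$$

The order that [AL] associate with $\upsilon=(\gamma,M)$ is

$$
N=N_n(\upsilon)=\Big\lfloor\frac1{2\gamma}\log\frac{M^2\gamma n}{(1-e^{-\gamma})^2}\Big\rfloor. \tag{4}
$$

**Lemma 2** *For $1\le m\le n$, the estimator $\hat f_{n,m}(x)$ is normal with variance $\sigma^2V_m/n$. If moreover $f\in\mathcal A(\gamma,M)$ and $m>N$, then*

$$
|\mathbf E_f\hat f_{n,m}(x)-f(x)|\le\frac4{\sqrt{\gamma n}}.
$$

**Proof.** By Lemma 1(a), the empirical coefficients are independent and normal with variance $\sigma^2/n$. This gives the first claim.

The mean of the estimator is $\Pi f(x)$, where $\Pi g=\sum_{r<m}(g\,|\,t_r)t_r$. Lemma 1(a) and $T_n(x_k)=0$ show that $\Pi T_r=T_r$ for $r<m$ and $\Pi T_r=0$ for $m\le r\le n$.

Write any integer $s\ge0$ as $2nq\pm r$, with $q$ an integer and $0\le r\le n$. Since $2n\theta_k$ is an odd multiple of $\pi$, we have the aliasing identity $T_s(x_k)=(-1)^qT_r(x_k)$. Thus $\Pi T_s$ is $\pm T_r$ or $0$, and $|\Pi T_s(x)|\le1$ for every $s$. Applying $\Pi$ to (3) term by term, we obtain

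$$
|\Pi f(x)-f(x)|\le2\sum_{s\ge m}|c_s|\le\frac{4Me^{-\gamma m}}{1-e^{-\gamma}}.
$$

By (4), this is at most $4/\sqrt{\gamma n}$ when $m>N$. □

## 4 Adaptive minimax regression

### 4.1 Functional scales

A *scale* is a sequence of non-empty sets $\Gamma_n\subset(0,\infty)^2$ of parameters $\upsilon=(\gamma,M)$. All asymptotic relations below refer to $n\to\infty$ and are uniform in $\upsilon\in\Gamma_n$ and $f\in\mathcal A(\upsilon)$. The following notions are those of [AL].

**Definition 1** *A scale is regular-pseudo-parametric (RPP) if $M=O(1)$ and $\gamma^{-1}\log n=O(1)$. It is regular-non-parametric (RNP) if*

$$
\frac{M^2}{\log n}\to0,\qquad M^2\log n\to\infty,\qquad\frac\gamma{\log\log n}\to0,\qquad\gamma\log n\to\infty .
$$

Let $\mathcal F_p(x)$ be the class of estimators $\tilde f_n$ with $\mathbf E_f|\tilde f_n(x)-f(x)|^p=O(n^{-p/2})$ on every RPP scale. Let $\mathcal F_p^0(x)$ be the class of those with $\mathbf E_0|\tilde f_n(x)|^p=O(n^{-p/2})$. Every $\mathcal A(\upsilon)$ contains the zero function, so $\mathcal F_p(x)\subset\mathcal F_p^0(x)$.

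**Definition 2** *An estimator $\hat f_n\in\mathcal F_p(x)$ is $(p,\Gamma_n,\mathcal F_p(x))$-adaptively minimax at $x$ if every $\tilde f_n\in\mathcal F_p(x)$ satisfies*

$$
\limsup_{n\to\infty}\sup_{\upsilon\in\Gamma_n}\frac{\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f|\hat f_n(x)-f(x)|^p}{\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f|\tilde f_n(x)-f(x)|^p}\le1 .
$$

On RNP scales the error is normalized by

$$
\psi=\psi_n(\upsilon)=\Big(p\log N\cdot\frac{\sigma^2V_N}n\Big)^{1/2}. \tag{5}
$$

The only properties of these scales that we use are

$$
M=n^{o(1)},\qquad\gamma=n^{o(1)},\qquad\gamma=o(\log n). \tag{6}
$$

Since $\gamma/(1+\gamma)\le1-e^{-\gamma}\le1$, the argument of the logarithm in (4) is then $n^{1+o(1)}$. Rounding changes $2\gamma N$ by at most $2\gamma=o(\log n)$. Together with Lemma 1(b), this gives

$$
2\gamma N\sim\log n,\qquad N\to\infty,\qquad N=n^{o(1)},\qquad n\psi^2\asymp N\log N. \tag{7}
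$$

**Remark 1** We correct two evident misprints in [AL]. Their statements have $x\in\mathbb R$, while their proof fixes $x\in[-1,1]$; outside the interval $f(x)$ need not be defined. Their condition (80) on $\gamma/\log\log n$ is printed with a lower limit, while the text after it specifies the uniform version of their condition (73), as in Definition 1.

### 4.2 Upper bound

**Theorem 1** *For every $p>0$ there is an estimator $\hat f_n$, not depending on the scale, such that for every $x\in[-1,1]$ we have $\hat f_n\in\mathcal F_p(x)$ and, on every RNP scale,*

$$
\limsup_{n\to\infty}\sup_{\upsilon\in\Gamma_n}\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f\big|\psi_n^{-1}(\upsilon)\big(\hat f_n(x)-f(x)\big)\big|^p\le1 .
$$

**The estimator.** For $1\le j\le J=\lfloor\log^2n\rfloor$ put

$$
m_j=\lfloor e^{\sqrt j}\rfloor,\qquad\sigma_j^2=\frac{\sigma^2V_{m_j}}n,\qquad\lambda_j^2=p\sqrt j+4\log j .
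$$

Then $1\le m_j\le n$; repetitions among the $m_j$ do no harm. Let $I_j$ be the closed interval with center $\hat f_{n,m_j}(x)$ and half-length $\lambda_j\sigma_j$. Define

$$
u_0=0,\qquad u_j=\text{the point of }I_j\text{ nearest to }u_{j-1},\qquad\hat f_n(x)=u_J .
$$

The next lemma holds for all $\gamma$ and $M$ and involves no asymptotics.

**Lemma 3** *Let $f\in\mathcal A(\gamma,M)$, and let $1\le j\le J$ satisfy $m_j>N$. Then there is a random variable $R\ge0$ such that*

$$
|\hat f_n(x)-f(x)|\le\lambda_j\sigma_j+R,\qquad\mathbf E_fR^p\le C_p\big(\sigma_j^p+(\gamma n)^{-p/2}\big),
$$

*where $C_p$ depends only on $p$.*

**Proof of lemma.** The point $u_i$ lies between $u_{i-1}$ and any point of $I_i$. In particular it lies between $u_{i-1}$ and the point of $I_i$ nearest to $f(x)$. Hence

$$
|u_i-f(x)|\le\max\big\{|u_{i-1}-f(x)|,\ \operatorname{dist}(f(x),I_i)\big\}. \tag{8}
$$

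Put

$$
Z_i=\hat f_{n,m_i}(x)-\mathbf E_f\hat f_{n,m_i}(x),\qquad b=\frac4{\sqrt{\gamma n}},\qquad\Delta=\max_{1\le i\le J}\big(|Z_i|-\lambda_i\sigma_i\big)_+ .
$$

By Lemma 2, $Z_i\sim\mathcal N(0,\sigma_i^2)$, and for $i\ge j$ the center of $I_i$ is within $b+|Z_i|$ of $f(x)$. Therefore

$$
|u_j-f(x)|\le\lambda_j\sigma_j+b+|Z_j|,\qquad\operatorname{dist}(f(x),I_i)\le b+\Delta\quad(i>j).
$$

Applying (8) for $i=j+1,\dots,J$ gives the first inequality, with $R=b+|Z_j|+\Delta$.

It remains to bound $\mathbf E_f\Delta^p$. The standard normal density satisfies $\varphi(t+\lambda)\le e^{-\lambda^2/2}\varphi(t)$ for $t,\lambda\ge0$, so

$$
\mathbf E(|\eta|-\lambda)_+^p=2\int_0^\infty t^p\varphi(t+\lambda)\,dt\le e^{-\lambda^2/2}\,\mathbf E|\eta|^p .
$$

We have $\sigma_i^2\le2\sigma^2e^{\sqrt i}/n$ and $e^{-\lambda_i^2/2}=i^{-2}e^{-p\sqrt i/2}$. Consequently

$$
\mathbf E_f\Delta^p\le\mathbf E|\eta|^p\sum_{i=1}^J\sigma_i^pe^{-\lambda_i^2/2}\le\mathbf E|\eta|^p\Big(\frac{2\sigma^2}n\Big)^{p/2}\sum_{i=1}^\infty\frac1{i^2}.
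$$

Since $\sigma^2/n\le\sigma_j^2$ and $R^p\le3^p(b^p+|Z_j|^p+\Delta^p)$, the lemma follows. □

**Proof of the theorem.** On an RPP scale $M$ is bounded and $\gamma\ge c\log n$, for some $c>0$ and all large $n$. By (4), $N$ is then bounded above. Apply Lemma 3 with a fixed $j$ for which $m_j$ exceeds this bound. The risk is $O(n^{-p/2})$, so $\hat f_n\in\mathcal F_p(x)$.

On an RNP scale take $j=\lceil\log^2(N+1)\rceil$, so that $m_j>N$. By (7), $j\le J$ for large $n$, and $\sqrt j=\log N+o(1)$. Thus $m_j\sim N$ and $\lambda_j^2\sim p\log N$. Lemma 1(b) gives $V_{m_j}\sim V_N$, whence

$$
\lambda_j\sigma_j\sim\psi .
$$

Moreover $\sigma_j=o(\psi)$ because $\lambda_j\to\infty$, and $\gamma n\psi^2\asymp\gamma N\log N\to\infty$ by (7). Lemma 3 therefore yields

$$
\psi^{-1}|\hat f_n(x)-f(x)|\le1+o(1)+R/\psi,\qquad\mathbf E_f(R/\psi)^p\to0 .
$$

The theorem follows from Minkowski's inequality if $p\ge1$, and from the subadditivity of $t\mapsto t^p$ if $p<1$. □

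**Remark 2** If $I_j\cap\dots\cap I_J$ contains a point $a$, then it contains $u_J$, because each $u_i$ with $i>j$ lies between $u_{i-1}$ and $a$. So our estimate is a particular point of the intersection considered by Goldenshluger and Nemirovski [1997]. The gain from this choice is (8): an interval that misses $f(x)$ costs only the size of the miss, however long the interval is.

### 4.3 Lower bound

**Theorem 2** *Let $p>0$, $x\in[-1,1]$ and $\tilde f_n\in\mathcal F_p^0(x)$. On every RNP scale,*

$$
\liminf_{n\to\infty}\inf_{\upsilon\in\Gamma_n}\sup_{f\in\mathcal A(\upsilon)}\mathbf E_f\big|\psi_n^{-1}(\upsilon)\big(\tilde f_n(x)-f(x)\big)\big|^p\ge1 .
$$

**Proof.** Fix $0<\delta<1/6$ and put

$$
\lambda=\sqrt{p\log N},\qquad m=\lceil(1-\delta)N\rceil,\qquad g(z)=(1-\delta)\,\psi\,\frac{K_m(x,z)}{V_N}.
$$

For large $n$ we have $1\le m\le N\le n$. By (2), Lemma 1(b) and (7), for $z\in E_\gamma$,

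$$
|g(z)|\le\frac{2m\psi}{V_N}\,e^{\gamma(m-1)}\le4\psi\,e^{(1-\delta)\gamma N}=n^{-\delta/2+o(1)} .
$$

As $M=n^{o(1)}$, the polynomial $g$ belongs to $\mathcal A(\upsilon)$ for large $n$. Lemma 1 and (5) also give

$$
g(x)=(1-\delta)\,\psi\,\frac{V_m}{V_N}\ge(1-5\delta)\psi,\qquad
\tau^2:=\frac{n(g\,|\,g)}{\sigma^2}=(1-\delta)^2\lambda^2\frac{V_m}{V_N}\le(1-\delta)^2\lambda^2 . \tag{9}
$$

Let $L=d\mathbf P_g/d\mathbf P_0$. Under $\mathbf P_g$ we can write $\log L=\tau\eta+\tau^2/2$. If $\eta\le\delta\lambda$, then $\log L\le(\tau+\delta\lambda)^2/2\le\lambda^2/2$, that is, $L\le N^{p/2}$. Hence every event $A$ satisfies

$$
\mathbf P_g(A)\le N^{p/2}\,\mathbf P_0(A)+\mathbf P(\eta>\delta\lambda). \tag{10}
$$

Take $A=\{|\tilde f_n(x)|>\delta\psi\}$. Since $\tilde f_n\in\mathcal F_p^0(x)$, Markov's inequality and (7) give

$$
\mathbf P_0(A)=O\big((n\psi^2)^{-p/2}\big)=O\big((N\log N)^{-p/2}\big).
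$$

So $\mathbf P_g(A)\to0$ by (10). Outside $A$, (9) shows that $|\tilde f_n(x)-g(x)|\ge(1-6\delta)\psi$. Therefore, uniformly on $\Gamma_n$,

$$
\mathbf E_g\big|\psi^{-1}\big(\tilde f_n(x)-g(x)\big)\big|^p\ge(1-6\delta)^p(1-o(1)).
$$

Let $n\to\infty$ and then $\delta\to0$. □

**Corollary 1** *For every $p>0$, every $x\in[-1,1]$ and every RNP scale $\Gamma_n$, the estimator of Theorem 1 is $(p,\Gamma_n,\mathcal F_p(x))$-adaptively minimax at $x$.*

**Proof.** By Theorem 1, $\hat f_n\in\mathcal F_p(x)$ and the numerator in Definition 2 is at most $(1+o(1))\psi^p$. Since $\mathcal F_p(x)\subset\mathcal F_p^0(x)$, Theorem 2 shows that the denominator is at least $(1-o(1))\psi^p$. Both bounds are uniform on $\Gamma_n$. □

**Remark 3** The proofs give somewhat more than is stated in [AL]. Both theorems and the corollary hold on every scale satisfying (6). In particular, $\gamma=o(\log\log n)$ can be relaxed to $\gamma=o(\log n)$. Also, no constant in Lemmas 1–3 depends on $x$, so Theorem 1 holds uniformly in $x\in[-1,1]$.
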